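\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Normal approximation for quantile inequality measures]{Exact rates of normal approximation for nonparametric estimators of quantile inequality measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The plug-in estimators of the quantile Zenga index $qZI$ and the quantile $D$ index $qDI$ are known to be asymptotically normal.
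We bound the error of this approximation from above and from below, with no smoothness or tail assumptions.
For $qZI$ this gives a necessary and sufficient condition for every rate $n^{-\gamma/2}$, $0<\gamma\le1$. For $qDI$ it does so when the quantile function is H\"older continuous of order $\gamma$ at the median.
We also identify the leading term of the error.
Under the hypotheses used by Jokiel-Rokita and Pi\k{a}tek for asymptotic normality, the estimators of $qZI$ always admit an Edgeworth expansion with remainder $o(n^{-1/2})$.
The estimators of $qDI$ admit one under a mild tail condition, and without it they can converge arbitrarily slowly.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Inequality measures built from ratios of quantiles need no moments, so they can be applied to heavy-tailed income data.
Two of them, denoted by $qZI$ and $qDI$, go back to Prendergast and Staudte \cite{PS}.
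Jokiel-Rokita and Pi\k{a}tek \cite[Theorem 5.9]{JP} gave a central limit theorem for their empirical estimators, for continuous distributions with support $(0,\infty)$ and a locally bounded derivative of the quantile function.
Later work concerns conditional versions of the indices \cite{JPT} and parametric estimation from grouped data \cite{JP2}.
We know of no earlier result on the accuracy of the normal approximation.

Here we determine this accuracy.
For example, let $F$ be any distribution function on $(0,\infty)$ with a non-degenerate influence function, and let $0<\gamma\le1$.
We prove that the Kolmogorov distance between the standardised estimator of $qZI$ and the normal law is $O(n^{-\gamma/2})$ if and only if
\begin{equation}\label{e:crit}
\iint_{0<s<t}\ind\{|F(t)-F(s)-\tfrac12|\le\varepsilon\}\,\frac{ds\,dt}{t^2}=O(\varepsilon^\gamma),\qquad\varepsilon\to0.
\end{equation}
In the setting of \cite{JP} the two indices behave differently.
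For $qZI$ the limit theorem can always be refined to an Edgeworth expansion, whereas for $qDI$ no rate is guaranteed unless the tails are restricted.

Section \ref{sec:measures} expresses both indices as integrals of piecewise linear functions of $F$.
Section \ref{sec:est} uses this to split the estimators into a sample mean and an explicit remainder, which is studied in Section \ref{sec:rem}.
The two-sided bounds and the expansions are proved in Section \ref{sec:prop}, where related work is also discussed.
Examples of slow convergence are constructed in Section \ref{sec:ex}, and Section \ref{sec:end} lists the questions left open.

\section{Quantile inequality measures and their integral representation}\label{sec:measures}

Throughout, $X$ is a positive random variable with cumulative distribution function (cdf) $F$ and quantile function $Q(p)=\inf\{t:F(t)\ge p\}$.
Atoms and gaps in the support are allowed unless stated otherwise.
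The indices are
\[
qZI(F)=1-\int_0^1\frac{Q(p/2)}{Q((1+p)/2)}\,dp,\qquad
qDI(F)=1-\int_0^1\frac{Q(p/2)}{Q(1-p/2)}\,dp,
\]
and the letter $I$ stands for either of them.
Let $m$ be the measure $t^{-2}ds\,dt$ on $\{(s,t):0<s<t\}$. It satisfies
\begin{equation}\label{e:ratio}
m\{(s,t):s<x,\ y\le t\}=x/y,\qquad 0<x\le y.
\end{equation}

\begin{lemma}\label{l:rep}
For every cdf $F$ on $(0,\infty)$,
\begin{align}
1-qZI(F)&=\int\bigl(2F(t)-2F(s)-1\bigr)_+\,dm,\label{e:repZ}\\
1-qDI(F)&=\int\Bigl(|F(s)-\tfrac12|+|F(t)-\tfrac12|-|F(s)+F(t)-1|\Bigr)\,dm.\label{e:repD}
\end{align}
Both integrands vanish unless $F(s)<1/2<F(t)$.
Moreover, $|I(F)-I(G)|\le8\|F-G\|_\infty$ for any two such cdfs.
\end{lemma}

\begin{proof}
By \eqref{e:ratio}, $Q(u)/Q(v)=m\{F(s)<u,\ v\le F(t)\}$ for $0<u\le v<1$.
Insert this in the definitions and integrate over $p$ first.
For $qZI$ the admissible $p$ satisfy $2F(s)<p\le2F(t)-1$, which gives \eqref{e:repZ}.
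For $qDI$ they form an interval of length $(1-2\max\{a,b\})_+$, where $a=F(s)$ and $b=1-F(t)$.
Since $a+b\le1$, this length equals $|a-\frac12|+|b-\frac12|-|a-b|$.
This gives \eqref{e:repD} and the statement about the supports.

Each integrand is thus supported by $\{s<Q(1/2)\le t\}$, a set of measure one.
Hence the integrands for $F$ and $G$ differ on a set of measure at most $2$, and there by at most $4\|F-G\|_\infty$.
\end{proof}

\section{Nonparametric estimators and their decomposition}\label{sec:est}

Let $X_1,\dots,X_n$ be independent copies of $X$, with empirical cdf $F_n$ and order statistics $X_{k:n}$.
As in \cite{JP}, we consider the estimators $I(\widetilde F_n)$, where $\widetilde F_n$ is a random cdf on $(0,\infty)$ with
\begin{equation}\label{e:class}
\|\widetilde F_n-F_n\|_\infty\le1/n.
\end{equation}
Besides $F_n$, the main example is the cdf $F_n^\alpha$, for $0\le\alpha\le1$ and $n\ge2$. Its quantile function interpolates linearly between the points $(p_k,X_{k:n})$, where
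\[
p_k=\frac{k-\alpha}{n+1-2\alpha},\qquad k=1,\dots,n,
\]
and is constant on either side of $[p_1,p_n]$.
It satisfies \eqref{e:class} because $(k-1)/n\le p_k\le k/n$.
The values $\alpha=1/2$, $1/3$ and $0$ give the Hazen (H), Hyndman--Fan (HF) and Weibull--Gumbel (WG) estimators, respectively (see \cite{HF,JP}).

Denote
\[
\Theta=\{(s,t):0<s<t,\ s<Q(3/4),\ t\ge Q(1/4)\}.
\]
Then $m(\Theta)=1+\log(Q(3/4)/Q(1/4))<\infty$.
Let $\ell$ be the image of the measure $ds/s$ on $[Q(1/4),Q(3/4))$ under $s\mapsto(s,s)$.
We attach to each index functions $h_\theta$, where $\theta=(s,t)$ and $s\le t$, and two finite measures:
\begin{align*}
\text{for }qZI:&\qquad h_\theta=2\cdot\ind_{(s,t]}-1,&&\nu^+=0,&&\nu^-=\tfrac12m|_\Theta;\\
\text{for }qDI:&\qquad h_\theta=\ind_{(0,s]}-\ind_{(t,\infty)},&&\nu^+=m|_\Theta,&&\nu^-=\ell.
\end{align*}
In both cases $h_\theta$ takes values in $\{-1,0,1\}$. Put $\nu=\nu^+-\nu^-$, $|\nu|=\nu^++\nu^-$ and
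\[
d_\theta=\E h_\theta(X),\qquad w_\theta=(\E h_\theta(X)^2)^{1/2},\qquad\eta_\theta=|d_\theta|/w_\theta\in[0,1].
\]
Thus $d_\theta=2F(t)-2F(s)-1$ and $w_\theta=1$ for $qZI$, while $d_\theta=F(s)+F(t)-1$ and $w_\theta^2=F(s)+1-F(t)$ for $qDI$.
Points with $w_\theta=0$ contribute nothing to the integrals against $\nu^\pm$ below and are discarded from them.

For a bounded measurable function $e$ define
\begin{align*}
\mathcal L(e)&=-\int_\Theta(1+\sgn d_{s,t})\bigl(e(t)-e(s)\bigr)\,dm&&\text{for }qZI,\\
\mathcal L(e)&=\int_\Theta\bigl[(\sgn d_{s,t}-\sgn d_{s,s})e(s)-(\sgn d_{t,t}-\sgn d_{s,t})e(t)\bigr]\,dm&&\text{for }qDI,
\end{align*}
where $\sgn0=0$. We call
\[
g(x)=\mathcal L(\ind_{[x,\infty)}-F)
\]
the influence function. By Fubini's theorem $\E g(X)=0$.
\emph{From now on we assume that $\sigma^2=\E g(X)^2>0$.}
We shall see that this is automatic in the setting of \cite{JP}, and that $\sigma^2$ is then the variance found there.

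Finally, let $r_d(y)=|y|-y\sgn d$ and
\begin{gather*}
S_\theta=\frac1{\sqrt n}\sum_{i=1}^nh_\theta(X_i),\qquad V_\theta=r_{d_\theta}(S_\theta)\ge0,\qquad R^\pm=\frac1\sigma\int V_\theta\,d\nu^\pm,\\
T_n=\frac{\sqrt n}{\sigma}\bigl[I(\widetilde F_n)-I(F)\bigr],\qquad W=\frac1{\sigma\sqrt n}\sum_{i=1}^ng(X_i),\qquad R=R^+-R^-.
\end{gather*}

\begin{lemma}\label{l:dec}
The values of $g$ lie in an interval of length $2$, so $|g|\le2$ and $\sigma\le1$.
Outside an event of probability at most $2e^{-n/8}$,
\[
\frac{\sqrt n}{\sigma}\bigl[I(F_n)-I(F)\bigr]=W+R\qquad\text{and}\qquad|T_n-W-R|\le\frac8{\sigma\sqrt n}.
\]
\end{lemma}

\begin{proof}
For $qZI$ we have $-2\le\mathcal L(\ind_{[x,\infty)})\le0$, because $m\{s<x\le t\}=1$.
For $qDI$ we have $d_{s,s}\le d_{s,t}\le d_{t,t}$, so the two differences of signs in $\mathcal L$ are non-negative. Their sum is
\[
\ind\{F(s)<\tfrac12\le F(t)\}+\ind\{F(s)\le\tfrac12<F(t)\},
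\]
which has integral $2$. This proves the first claim.

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma},
\begin{equation}\label{e:DKW}
P(\|F_n-F\|_\infty>a)\le2e^{-2na^2},\qquad a>0,
\end{equation}
we may assume that $\|F_n-F\|_\infty\le1/4$.
The integrands of Lemma \ref{l:rep} then vanish outside $\Theta$, both for $F$ and for $F_n$.
For $F$ they equal $\frac12(d_{s,t}+|d_{s,t}|)$ and $\frac12|d_{s,s}|+\frac12|d_{t,t}|-|d_{s,t}|$, respectively. For $F_n$, each $d_\theta$ is replaced by $S_\theta/\sqrt n$.

Apply the identity $|y|-|d|=(y-d)\sgn d+r_d(y)$ to each absolute value.
The linear terms contribute $\mathcal L(F_n-F)=n^{-1}\sum g(X_i)$ to $I(F_n)-I(F)$.
For $qZI$ the other terms give $\sigma R/\sqrt n$ directly.
For $qDI$ they give the same, because $V_{s,s}=0$ for $s\notin[Q(1/4),Q(3/4))$, and on this interval both marginals of $m|_\Theta$ equal $ds/s$.
The last claim follows from \eqref{e:class} and Lemma \ref{l:rep}.
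\end{proof}

The remainder comes from those $\theta$ for which the sample can misjudge the sign of $d_\theta$. We measure their weight by
\begin{equation}\label{e:kappa}
\begin{split}
\kappa^\pm(\varepsilon)&=\int w_\theta\ind\{\eta_\theta\le\varepsilon\}\,d\nu^\pm,\\
\rho_n^\pm&=\int w_\theta e^{-n\eta_\theta^2/8}\,d\nu^\pm=\int_0^\infty\kappa^\pm\bigl(\sqrt{8y/n}\bigr)e^{-y}\,dy,
\end{split}
\end{equation}
and we write $\rho_n=\rho_n^++\rho_n^-$ and $\delta_n=(n^{-1/2}+\rho_n)/\sigma$.

\section{Properties of the remainder}\label{sec:rem}

In this section $C$ denotes absolute constants, and $\tau_\theta^2=\Var h_\theta(X)=w_\theta^2(1-\eta_\theta^2)$.
Let $X_1',\dots,X_n'$ be an independent copy of the sample.
For a statistic $U$ and $A\subset\{1,\dots,n\}$, let $U^A$ be its value after $X_i$ is replaced by $X_i'$ for $i\in A$.
Put $\nabla_AU=U-U^A$ and, for disjoint $A$ and $B$, $\nabla_A\nabla_BU=U-U^A-U^B+U^{A\cup B}$.

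\begin{lemma}\label{l:mom}
We have $\|V_\theta\|_2\le2w_\theta$ and $\|V_\theta\|_2\le Cw_\theta e^{-n\eta_\theta^2/4}$, so that $\|R^\pm\|_2\le C\rho_n^\pm/\sigma$.
If $A$ and $B$ are disjoint sets of size $k\le n/4$, then
\[
\|\nabla_AR\|_2\le C(k/n)^{1/2}\delta_n,\qquad\|\nabla_A\nabla_BR\|_1\le C(k/n)^{3/4}\delta_n.
\]
\end{lemma}

\begin{proof}
We fix $\theta$, omit it from the notation and write $r=r_d$. The bounds for $R$ follow from those for $V$ by Minkowski's integral inequality.

Let $\mathcal C_j=\{\sgn(d)\sum_{i\le j}h(X_i)\le0\}$ and $p_\pm=P(h(X)=\pm1)$.
The exponential Markov inequality, optimised over the exponent, gives
\begin{equation}\label{e:chern}
P(\mathcal C_j)\le\bigl[1-(\sqrt{p_+}-\sqrt{p_-})^2\bigr]^j\le e^{-j\eta^2/2},
\end{equation}
since $d=p_+-p_-$ and $(\sqrt{p_+}+\sqrt{p_-})^2\le2w^2$.
The function $r$ is positively homogeneous and $2$-Lipschitz. It vanishes at $0$ and wherever $y\sgn d>0$.
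Hence $V\le2|S-\sqrt nd|\ind_{\mathcal C_n}$, which gives $\|V\|_2\le2w$ and $\E V\le2we^{-n\eta^2/4}$.

Since $h\in\{-1,0,1\}$, we also have
$|\nabla_{\{n\}}V|\le2n^{-1/2}|h(X_n)-h(X_n')|\ind_{\mathcal C_{n-1}}$, and the last two factors are independent.
The Efron--Stein inequality \cite{ES}, applied conditionally on $(X_i)_{i\notin A}$, yields for every set $A$
\[
\E(\nabla_AV)^2\le\sum_{i\in A}\E(\nabla_{\{i\}}V)^2\le C\frac{|A|}nw^2e^{-n\eta^2/2}.
\]
This is the required bound for the first difference. For $A=\{1,\dots,n\}$ it bounds $2\Var V$, and so completes the estimate of $\|V\|_2$.

We estimate the mixed difference in two ways, assuming $\tau>0$, as otherwise it vanishes.
Let $a=\sum_{i\in A}(h(X_i)-h(X_i'))$, and define $b$ likewise for $B$. Then $\E a^2=\E b^2=2k\tau^2$.
The mixed difference is at most $4|a|/\sqrt n$ in absolute value, and it vanishes outside four events, each of probability $P(\mathcal C_n)$. Therefore
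\begin{equation}\label{e:mix1}
\|\nabla_A\nabla_BV\|_1\le C(k/n)^{1/2}we^{-n\eta^2/4}.
\end{equation}
On the other hand, with $J=\sqrt nS^{A\cup B}$,
\[
\sqrt n\,\nabla_A\nabla_BV=r(J+a+b)-r(J+a)-r(J+b)+r(J).
\]
Up to sign, this telescopes into $|ab|$ second differences $r(j+1)-2r(j)+r(j-1)=2\cdot\ind\{j=0\}$.
They are taken at integers $j$ which differ from $J_0=\sum_{i\notin A\cup B}h(X_i)$ by amounts depending only on $(X_i,X_i')_{i\in A\cup B}$.

For integers $|j|\le2$ we have $1-\cos jy\ge\frac12j^2\sin^2y$, so $|\E e^{iyh(X)}|^2\le1-\tau^2\sin^2y$.
As $J_0$ has at least $n/2$ summands, Fourier inversion gives
\[
\max_jP(J_0=j)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-n\tau^2\sin^2(y)/4}\,dy\le\frac C{\tau\sqrt n}.
\]
Conditioning on the two blocks, we obtain
\begin{equation}\label{e:mix2}
\|\nabla_A\nabla_BV\|_1\le\frac{C\,\E|ab|}{n\tau}\le C(k/n)w.
\end{equation}
The geometric mean of \eqref{e:mix1} and \eqref{e:mix2} is $C(k/n)^{3/4}we^{-n\eta^2/8}$.
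\end{proof}

Denote
\[
\chi(y)=\E e^{iyg(X)/\sigma},\qquad\Xi_n(\omega)=\frac{\E e^{i\omega(W+R)}-\E e^{i\omega W}}{i\omega}.
\]

\begin{lemma}\label{l:cf}
Let $b,M>0$. If $0<|\omega|\le\min\{n^{2/3},M/\delta_n\}$ and $|\chi(\omega/\sqrt n)|\le e^{-b\omega^2/n}$, then
\[
|\Xi_n(\omega)|\le C_{b,M}\,\delta_n(1+|\omega|)^{-9/8},
\]
where $C_{b,M}$ depends only on $b$ and $M$.
\end{lemma}

\begin{proof}
We always have $|\Xi_n(\omega)|\le\E|R|\le C\delta_n$, so let $|\omega|\ge4$.
Take disjoint sets $A$ and $B$ of size $k=\lceil n|\omega|^{-3/2}\rceil\le2n|\omega|^{-3/2}\le n/4$. For $U=e^{i\omega R}-1$ write
\[
U=U^A+U^B-U^{A\cup B}+\nabla_A\nabla_BU.
\]
Each of the first three terms does not involve at least $k$ of the variables $X_i$.
Its product with $e^{i\omega W}$ therefore has expectation at most $|\chi(\omega/\sqrt n)|^k\,|\omega|\,\E|R|$ in modulus.
To the last term we apply
\[
|e^{ix_0}-e^{ix_1}-e^{ix_2}+e^{ix_3}|\le|x_0-x_1-x_2+x_3|+|x_0-x_1|\,|x_0-x_2|,
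\]
which follows on replacing $x_3$ by $x_1+x_2-x_0$ and factorising.
By Lemma \ref{l:mom} and the Cauchy--Schwarz inequality,
\begin{align*}
|\Xi_n(\omega)|&\le C\delta_n\bigl[|\chi(\omega/\sqrt n)|^k+(k/n)^{3/4}+\delta_n|\omega|k/n\bigr]\\
&\le C\delta_n\bigl[e^{-b|\omega|^{1/2}}+|\omega|^{-9/8}+M|\omega|^{-3/2}\bigr].\qedhere
\end{align*}
\end{proof}

Let $\Phi$ and $\varphi$ be the standard normal cdf and density, and let $\zeta,\zeta'$ be independent standard normal variables. Put
\[
\lambda_\theta=\Cov\bigl(h_\theta(X),g(X)\bigr)/\sigma,\qquad Y_\theta=\lambda_\theta\zeta+(\tau_\theta^2-\lambda_\theta^2)^{1/2}\zeta'.
\]
Then $(Y_\theta,\zeta)$ has the covariance matrix of $(S_\theta,W)$. Define
\begin{equation}\label{e:H}
K_\theta(\mu,x)=\E[r_\mu(\mu+Y_\theta)\mid\zeta=x],\qquad H_n(x)=\frac{\varphi(x)}\sigma\int K_\theta(\sqrt nd_\theta,x)\,d\nu,
\end{equation}
and
\[
z_{n,\theta}(\omega)=\E\bigl[V_\theta e^{i\omega W}\bigr]-\E\bigl[r_{d_\theta}(\sqrt nd_\theta+Y_\theta)e^{i\omega\zeta}\bigr].
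\]

\begin{lemma}\label{l:gauss}
\begin{enumerate}
\item[(i)] The function $x\mapsto\varphi(x)K_\theta(\mu,x)$ is absolutely continuous. This function and its derivative are bounded in absolute value by
\[
Cw_\theta\exp\{-\mu^2/(4w_\theta^2)\}(1+x^2)e^{-x^2/4}.
\]
In particular, $|H_n(x)|+|H_n'(x)|\le C\delta_n(1+x^2)e^{-x^2/4}$ almost everywhere.
\item[(ii)] For fixed $F$ and $\omega$, the supremum of $|z_{n,\theta}(\omega)|/w_\theta$ over all $n$ and $\theta$ with $nw_\theta^2\ge N$ tends to $0$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $\zeta=x$, we have $Y^2\le w^2(x^2+\zeta'^2)$.
The quantity $r_\mu(\mu+Y)$ is at most $2|Y|$, and its derivative in $x$ is at most $2w$ in absolute value. Both vanish when $|Y|<|\mu|$.
It remains to use
\[
\ind\{|Y|\ge|\mu|\}\le\exp\{(x^2+\zeta'^2-\mu^2/w^2)/4\}
\]
and to integrate over $\zeta'$.

(ii) Take any sequence of pairs $(n,\theta)$ with $nw^2\to\infty$.
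We have $V/w=\psi((S-\sqrt nd)/w)$, where $\psi(y)=r_d(\sqrt nd/w+y)$ is $2$-Lipschitz and $\psi(0)=0$.
Along a subsequence, these functions converge locally uniformly and the covariance matrices of $((S-\sqrt nd)/w,W)$ converge.
The summands of this vector tend to zero uniformly. By Lindeberg's theorem it has the same limit law as $(Y/w,\zeta)$.
The second moments are bounded, so the two expectations in $z_{n,\theta}(\omega)/w$ have the same limit.
\end{proof}

\section{Properties of the plug-in estimators of the inequality measures}\label{sec:prop}

We first bound
\[
\Delta_n=\sup_x|P(T_n\le x)-\Phi(x)|
\]
from both sides, and then find the leading term of the error.
We need Esseen's smoothing inequality \cite[Section XVI.3]{Fe}: if $G$ is Lipschitz and of bounded variation, with $G(-\infty)=0$ and $G(\infty)=1$, then for every random variable $U$ and every $\Omega>0$
\begin{equation}\label{e:smooth}
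\sup_x|P(U\le x)-G(x)|\le C\int_{-\Omega}^{\Omega}\Bigl|\E e^{i\omega U}-\int e^{i\omega x}dG(x)\Bigr|\frac{d\omega}{|\omega|}+\frac{C\|G'\|_\infty}\Omega.
\end{equation}

\begin{theorem}\label{th:main}
Let $I$ be $qZI$ or $qDI$, and let $F$ be any cdf on $(0,\infty)$ with $\sigma>0$. For every estimator satisfying \eqref{e:class} and every $n\ge1$,
\begin{enumerate}
\item[(i)] $\Delta_n\le C(n^{-1/2}+\rho_n)/\sigma$, where $C$ is an absolute constant;
\item[(ii)] $\Delta_n\ge c_F\,\kappa^\pm(n^{-1/2})-C_F(n^{-1/2}+\rho_n^\mp)$ for both choices of sign, where $c_F,C_F>0$ depend only on $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Omega=1/(8\delta_n)\le\sigma\sqrt n/8$.
The Lyapunov ratio $L_n=\E|g(X)|^3/(\sigma^3\sqrt n)$ is at most $2\delta_n$.
By \cite[Chapter V, Lemma 1]{Pe},
\[
|\E e^{i\omega W}-e^{-\omega^2/2}|\le16L_n|\omega|^3e^{-\omega^2/3}
\]
for $|\omega|\le1/(4L_n)$, and hence for $|\omega|\le\Omega$.
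Since $|g(X_1)-g(X_1')|\le2$ and $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$, we have $|\chi(y)|\le e^{-y^2/5}$ for $|y|\le\sigma$.
Lemma \ref{l:cf} thus gives $\int_{-\Omega}^\Omega|\Xi_n|\le C\delta_n$.
By \eqref{e:smooth}, the cdf of $W+R$ is within $C\delta_n$ of $\Phi$. Lemma \ref{l:dec} transfers this bound to $T_n$.

(ii) We treat the upper signs. For the lower ones, apply the same argument to $-T_n$, $-W$ and $-R$.
For $N\ge2$ let
\[
\Gamma=\{\theta:\eta_\theta\le n^{-1/2},\ nw_\theta^2\ge N\}.
\]
On $\Gamma$ we have $\sqrt n|d_\theta|\le w_\theta$ and $\tau_\theta^2\ge w_\theta^2/2$, so that
\[
\E r_{d_\theta}(\sqrt nd_\theta+Y_\theta)\ge2c_0w_\theta,\qquad c_0=\E(\zeta/\sqrt2-1)_+>0.
\]
By Lemma \ref{l:gauss}(ii) with $\omega=0$, we can fix $N$, independent of $n$, such that $\E V_\theta\ge c_0w_\theta$ on $\Gamma$.

Let $R_0=\sigma^{-1}\int_\Gamma V_\theta\,d\nu^+\le R^+$.
The expectations of $|W|$ and $R_0$ are bounded in $n$. Hence there is $M$, depending only on $F$, such that the event $\mathcal E=\{|W|\le M,\ R_0\le M\}$ has probability at least $1-(c_0/4)^2$.
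As $\|V_\theta\|_2\le2w_\theta$, the Cauchy--Schwarz inequality gives $\E[V_\theta\ind_{\mathcal E}]\ge c_0w_\theta/2$ on $\Gamma$.
Since $\Phi$ is increasing,
\begin{align*}
\E\Phi(W+R^+)-\E\Phi(W)&\ge\varphi(2M)\E[R_0\ind_{\mathcal E}]\ge\frac{c_0\varphi(2M)}{2\sigma}\int_\Gamma w_\theta\,d\nu^+\\
&\ge c_F\kappa^+(n^{-1/2})-C_Fn^{-1/2}.
\end{align*}
In the last step we used that $\nu^+$ is finite and that the omitted points have $w_\theta<\sqrt{N/n}$.

For any $U$, the number $|\E\Phi(U)-1/2|$ is at most the Kolmogorov distance between $U$ and $\zeta$.
So $|\E\Phi(T_n)-1/2|\le\Delta_n$, and $|\E\Phi(W)-1/2|\le C_Fn^{-1/2}$ by the Berry--Esseen theorem.
Finally, Lemmas \ref{l:dec} and \ref{l:mom} give
\[
|\E\Phi(W+R^+)-\E\Phi(T_n)|\le\E R^-+C_Fn^{-1/2}\le C_F(\rho_n^-+n^{-1/2}).
\]
Combining these estimates proves (ii).
\end{proof}

\begin{corollary}\label{c:iff}
Let $F$ be as in Theorem \ref{th:main} and let $0<\gamma\le1$.
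\begin{enumerate}
\item[(i)] For $qZI$, we have $\Delta_n=O(n^{-\gamma/2})$ if and only if \eqref{e:crit} holds.
\item[(ii)] For $qDI$, any two of the following statements imply the third:
\[
\Delta_n=O(n^{-\gamma/2}),\qquad\kappa^+(\varepsilon)=O(\varepsilon^\gamma),\qquad Q(\tfrac12+\varepsilon)-Q(\tfrac12-\varepsilon)=O(\varepsilon^\gamma).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The functions $\kappa^\pm$ are bounded and non-decreasing.
Thus $\kappa^\pm(n^{-1/2})=O(n^{-\gamma/2})$ is equivalent to $\kappa^\pm(\varepsilon)=O(\varepsilon^\gamma)$, and by \eqref{e:kappa} it implies $\rho_n^\pm=O(n^{-\gamma/2})$.
By Theorem \ref{th:main}, any two of the bounds on $\Delta_n$, $\kappa^+$ and $\kappa^-$ imply the third.

Let $\varepsilon<1/4$. For $qZI$ we have $\kappa^+=0$, and the integral in \eqref{e:crit} equals $2\kappa^-(2\varepsilon)$.
For $qDI$ we have $\kappa^-(\varepsilon)\le\log[Q(\frac12+\varepsilon)/Q(\frac12-\varepsilon)]\le\kappa^-(2\varepsilon)$.
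\end{proof}

\begin{remark}\label{r:clt}
If $Q$ is continuous, then the sets $\{F=u\}$, $0<u<1$, are Lebesgue null.
Fubini's theorem gives $|\nu|\{d_\theta=0<w_\theta\}=0$, so $\rho_n\to0$ and $\Delta_n\to0$.
In particular, Theorem \ref{th:main}(i) contains \cite[Theorem 5.9]{JP}, read as convergence in distribution.
The argument in \cite{JP} integrates over $[0,1]$ a limit obtained on compact subintervals of $(0,1)$, and our proof does not rely on that step.
\end{remark}

The next expansion needs no density, and its leading term may be much larger than $n^{-1/2}$.

\begin{theorem}\label{th:exp}
Let $\widetilde F_n=F_n$. If $g(X)$ is non-lattice and $\rho_n\to0$, then, uniformly in $x$,
\begin{equation}\label{e:exp}
P(T_n\le x)=\Phi(x)-\frac{\E g(X)^3}{6\sigma^3\sqrt n}(x^2-1)\varphi(x)-H_n(x)+o(n^{-1/2}+\rho_n),
\end{equation}
where $H_n$ is given by \eqref{e:H}.
\end{theorem}

\begin{proof}
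By Lemma \ref{l:dec} we may replace $T_n$ by $W+R$.
Let $G_n^0$ be the sum of the first two terms on the right-hand side of \eqref{e:exp}, and let $\widehat H_n(\omega)=\int e^{i\omega x}H_n(x)\,dx$.
Fix $M>0$ and apply \eqref{e:smooth} with $G=G_n^0-H_n$ and $\Omega=M/\delta_n\le M\sqrt n$.
By Lemma \ref{l:gauss}(i), $\|G'\|_\infty$ is bounded in $n$, and the Fourier--Stieltjes transform of $-H_n$ is $i\omega\widehat H_n(\omega)$.
For non-lattice summands with a finite third moment,
\[
\int_{|\omega|\le M\sqrt n}\Bigl|\E e^{i\omega W}-\int e^{i\omega x}dG_n^0(x)\Bigr|\frac{d\omega}{|\omega|}=o(n^{-1/2});
\]
see the proof of Theorem 1 in \cite[Section XVI.4]{Fe}.
Since $M$ is arbitrary, it suffices to show that
\begin{equation}\label{e:goal}
\int_{-\Omega}^\Omega|\Xi_n(\omega)-\widehat H_n(\omega)|\,d\omega=o(\delta_n).
\end{equation}

Fix $\omega\ne0$. Then $|\Xi_n(\omega)-\E[Re^{i\omega W}]|\le|\omega|\E R^2=o(\delta_n)$, and
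\[
\E[Re^{i\omega W}]-\widehat H_n(\omega)=\frac1\sigma\int z_{n,\theta}(\omega)\,d\nu.
\]
Lemmas \ref{l:mom} and \ref{l:gauss}(i) give $|z_{n,\theta}(\omega)|\le Cw_\theta e^{-n\eta_\theta^2/4}$.
Let $a_N$ be the supremum in Lemma \ref{l:gauss}(ii).
Taking the geometric mean of the two bounds where $nw_\theta^2\ge N$, we get
\[
\int|z_{n,\theta}(\omega)|\,d|\nu|\le C\sqrt{a_N}\,\rho_n+C\sqrt{N/n}\;|\nu|\{0<w_\theta^2<N/n\}.
\]
For fixed $N$ the last term is $o(n^{-1/2})$, because $|\nu|$ is finite.
Letting $N\to\infty$ shows that the integrand in \eqref{e:goal} is $o(\delta_n)$ for each $\omega\neq0$.
It is also at most $C\delta_n$, so its integral over any fixed interval $[-a,a]$ is $o(\delta_n)$.

Since $g(X)$ is non-lattice, there is $b>0$ with $|\chi(y)|\le e^{-by^2}$ for $|y|\le M$.
For large $n$ we have $\Omega\le n^{2/3}$, and Lemma \ref{l:cf} gives
\[
\int_{a<|\omega|\le\Omega}|\Xi_n|\le16C_{b,M}\delta_na^{-1/8}.
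\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\int_{|\omega|>a}|\widehat H_n|\le Ca^{-1/2}\|H_n'\|_{L^2}\le C\delta_na^{-1/2}.
\]
Letting $a\to\infty$ proves \eqref{e:goal}.
\end{proof}

We now make the expansion explicit under the following conditions.
\begin{enumerate}
\item[(C1)] $F$ is continuous and strictly increasing on $(0,\infty)$, and $Q$ has a positive derivative which is bounded on compact subintervals of $(0,1)$.
\item[(C2)] Either $uQ'(u)$ is bounded as $u\to0$, or $(1-u)Q'(u)/Q(u)^2$ is bounded as $u\to1$.
\end{enumerate}
Condition (C1) is the hypothesis of \cite[Theorem 5.7]{JP}, from which asymptotic normality is derived there.
In terms of the density $f$, condition (C2) reads
\[
\liminf_{x\to0}\frac{f(x)}{F(x)}>0\qquad\text{or}\qquad\liminf_{x\to\infty}\frac{x^2f(x)}{1-F(x)}>0.
\]
The first alternative holds for all Dagum, gamma, Weibull and lognormal distributions.

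Denote $\beta=Q'/Q^2$, and define $\nu_0$, which is carried by $\{d_\theta=0\}$, by
\[
\int\psi\,d\nu_0=-\frac14\int_0^{1/2}\psi\bigl(Q(u),Q(u+\tfrac12)\bigr)Q'(u)\beta(u+\tfrac12)\,du
\]
for $qZI$, and by
\[
\int\psi\,d\nu_0=\int_0^{1/2}\psi\bigl(Q(u),Q(1-u)\bigr)Q'(u)\beta(1-u)\,du-\frac{Q'(\frac12)}{2Q(\frac12)}\psi\bigl(Q(\tfrac12),Q(\tfrac12)\bigr)
\]
for $qDI$. Put
\[
b_0=\int w_\theta^2\,d\nu_0,\qquad b_1=g(0+)+g(\infty),\qquad b_2=\frac{\E g(X)^3}{6\sigma^2}+\int\lambda_\theta^2\,d\nu_0.
\]

\begin{theorem}\label{th:edge}
Assume {\rm(C1)} for $qZI$, and {\rm(C1)} and {\rm(C2)} for $qDI$.
Then $\sigma>0$, the numbers $b_0,b_1,b_2$ are finite, $b_1>0$, and
\begin{enumerate}
\item[(i)] $\Delta_n=O(n^{-1/2})$ for every estimator satisfying \eqref{e:class};
\item[(ii)] for $\widetilde F_n=F_n^\alpha$, uniformly in $x$,
\[
P(T_n\le x)=\Phi(x)-\frac{\varphi(x)}{\sigma\sqrt n}\Bigl[b_0+\bigl(\tfrac12-\alpha\bigr)b_1+b_2(x^2-1)\Bigr]+o(n^{-1/2}).
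\]
For $\widetilde F_n=F_n$ the same formula holds with $\alpha=1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the coordinates $(s,t)=(Q(u),Q(v))$, in which $dm=Q'(u)\beta(v)\,du\,dv$.
The function $Q'$ is integrable on $(0,3/4)$, and $\beta$ is integrable on $(1/4,1)$.

\emph{Step 1: the influence function.}
For $qZI$, let $u^*=u+1/2$ if $u<1/2$ and $u^*=u-1/2$ if $u>1/2$. For $qDI$, let $u^*=1-u$.
Integrating out one variable in the definition of $\mathcal L$ gives $\mathcal L(e)=\int_0^\infty e(x)k(x)\,dx$. Here $k$ is integrable, because $m(\Theta)<\infty$, and
\[
k(Q(u))=\frac2{Q(u^*)}\quad(u<\tfrac12),\qquad k(Q(u))=-\frac{2Q(u^*)}{Q(u)^2}\quad(u>\tfrac12).
\]
Therefore $g(x)=\int_x^\infty k-\int_0^\infty Fk$ and
\begin{equation}\label{e:g}
(g\circ Q)'(u)=-\frac{2Q'(u)}{Q(u^*)}\quad(u<\tfrac12),\qquad(g\circ Q)'(u)=2Q(u^*)\beta(u)\quad(u>\tfrac12).
\end{equation}
So $g$ is strictly monotone on each side of the median. Hence $g(X)$ has a continuous distribution, which is non-degenerate and non-lattice.
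Using $\E g(X)=0$ and integration by parts, we also get
\begin{equation}\label{e:b1}
b_1=\mathcal L(1-2F)=\int_0^1(2u-1)(g\circ Q)'(u)\,du>0.
\end{equation}

\emph{Step 2: the order of $\rho_n$.}
Let $J_n(u,v)=\sqrt nw_\theta e^{-n\eta_\theta^2/8}$.
We write $\int_\Theta J_n\,dm$ in terms of iterated integrals whose inner integrals are bounded, uniformly in $n$ and in the outer variable.

For $qZI$ we have $J_n=\sqrt ne^{-n(v-u-1/2)^2/2}$.
On $\{u\le1/4\}$ we integrate over $v$ first. Here $\beta$ is bounded on $[1/4,7/8]$, and $J_n$ is bounded for $v>7/8$.
On $\{u>1/4\}$ we integrate over $u$ first, and use that $Q'$ is bounded on $[1/4,3/4]$.

For $qDI$ put $y=1-v$. Then $w_\theta=\sqrt{u+y}\le2\sqrt y+|\sqrt u-\sqrt y|$ and $\eta_\theta\ge|\sqrt u-\sqrt y|$, so
\[
J_n\le2\sqrt{ny}\,e^{-n(\sqrt u-\sqrt y)^2/8}+C.
\]
Under the second alternative in (C2), $\beta(1-y)\le C_F/y$ on $(0,3/4]$.
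Taking $\sqrt y$ as the new variable shows that $\int_0^{3/4}J_n\beta(1-y)\,dy$ is bounded.
Under the first alternative we interchange the roles of $u$ and $y$.
Finally, $\ell$ has the bounded density $Q'/Q$ on $[1/4,3/4)$, where $d_\theta=2u-1$ and $w_\theta=1$.

Thus $\rho_n=O(n^{-1/2})$ for both indices, and (i) follows from Theorem \ref{th:main}.

\emph{Step 3: the limit of $\sqrt nH_n$.}
For every real $y$ we have $\int r_\mu(\mu+y)\,d\mu=y^2$. Consequently, when $d_\theta=0$,
\begin{equation}\label{e:intK}
\int K_\theta(\mu,x)\,d\mu=\E[Y_\theta^2\mid\zeta=x]=w_\theta^2+\lambda_\theta^2(x^2-1).
\end{equation}
Fix $x$ and compute $\int\sqrt nK_\theta(\sqrt nd_\theta,x)\,d\nu$ in the order of Step 2.
By Lemma \ref{l:gauss}(i), the integrand is at most a constant times $J_n$.
The function $d_\theta$ is affine in the inner variable. Its slope is $j=2$ for $qZI$ and on the diagonal, and $j=1$ otherwise.
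Apart from finitely many values of the outer variable, either $d_\theta$ is bounded away from zero, or it vanishes at one interior point $\theta_0$.
In the first case the inner integral tends to zero. In the second, only a neighbourhood of $\theta_0$ contributes to its limit.

Suppose that the inner variable is $v$ and that the zero is at $v_0$. The other cases differ only in having $Q'$ or $Q'/Q$ in place of $\beta$.
The substitution $\mu=\sqrt nd_\theta$ turns the integral over the neighbourhood into
\[
\frac1j\int_{|\mu|\le a\sqrt n}K_{\theta_n(\mu)}(\mu,x)\,\beta\Bigl(v_0+\frac\mu{j\sqrt n}\Bigr)\,d\mu,
\]
where $a>0$ is small and $\theta_n(\mu)\to\theta_0$.
Since $F$ is continuous, $\lambda_\theta$ and $\tau_\theta$ are continuous in $\theta$.
By Lemma \ref{l:gauss}(i) and dominated convergence, the first factor tends to $K_{\theta_0}(\cdot,x)$ in $L^1(d\mu)$.
The second factor is bounded. Its integrals over bounded intervals tend to those of the constant $\beta(v_0)$, because $1/Q$ is differentiable at $v_0$.
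So the limit is $j^{-1}\beta(v_0)\int K_{\theta_0}(\mu,x)\,d\mu$.

Bounded convergence in the outer variable and \eqref{e:intK} now give
\[
\sqrt nH_n(x)\to\frac{\varphi(x)}\sigma\int\bigl[w_\theta^2+\lambda_\theta^2(x^2-1)\bigr]\,d\nu_0.
\]
The same argument for $\nu^+$ and $\nu^-$ separately, with $x=1$, shows that $\int w_\theta^2\,d|\nu_0|<\infty$. As $\lambda_\theta^2\le w_\theta^2$, both $b_0$ and $b_2$ are finite.
The convergence is uniform in $x$, by the bounds on $H_n$ and $H_n'$ in Lemma \ref{l:gauss}(i).
Theorem \ref{th:exp} then yields (ii) for $F_n$.

\emph{Step 4: the plotting positions.}
We claim that
\begin{equation}\label{e:shift}
n\bigl[I(F_n^\alpha)-I(F_n)\bigr]\to(\tfrac12-\alpha)b_1
\end{equation}
along every deterministic sequence of samples without ties for which $n\to\infty$ and $\|F_n-F\|_\infty\to0$.

Let $e_n=n(F_n^\alpha-F_n)$, so that $|e_n|\le1$.
For large $n$, the integrands of Lemma \ref{l:rep} for $F_n$ and $F_n^\alpha$ vanish outside $\Theta$.
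For $m$-almost every $(s,t)$, the integrand is an affine function of the two cdf values near $(F(s),F(t))$.
By dominated convergence, the left-hand side of \eqref{e:shift} is therefore $\mathcal L(e_n)+o(1)$.

For $X_{i:n}\le x<X_{i+1:n}$, the definition of $F_n^\alpha$ gives
\[
e_n(x)=\Bigl(\frac{x-X_{i:n}}{X_{i+1:n}-X_{i:n}}-\frac12\Bigr)+\bigl(\tfrac12-\alpha\bigr)\bigl(1-2F_n^\alpha(x)\bigr).
\]
The first term has integral zero over each spacing.
Since $F$ is strictly increasing, any compact interval in $(0,\infty)$ is eventually covered by spacings whose maximal length tends to zero.
Hence the integral of $e_n$ over such an interval tends to that of $(\frac12-\alpha)(1-2F)$.
Approximating $k$ in $L^1$ by step functions, we get $\mathcal L(e_n)\to(\frac12-\alpha)\mathcal L(1-2F)$. With \eqref{e:b1}, this proves \eqref{e:shift}.

It follows that for each $\varepsilon>0$ there is $a>0$ such that the two sides of \eqref{e:shift} differ by at most $\varepsilon$ whenever $n$ is large, there are no ties and $\|F_n-F\|_\infty\le a$.
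By \eqref{e:DKW}, this fails with exponentially small probability.
Otherwise, passing from $F_n$ to $F_n^\alpha$ shifts $T_n$ by $(\frac12-\alpha)b_1/(\sigma\sqrt n)$, up to an error of at most $\varepsilon/(\sigma\sqrt n)$.
Inserting this in the expansion for $F_n$ and letting $\varepsilon\to0$ completes the proof.
\end{proof}

Evaluating the expansion at points $x$ of order $n^{-1/2}$ gives the median bias, which was compared by simulation in \cite{JP}.

\begin{corollary}
In the setting of Theorem \ref{th:edge}, every median of $I(F_n^\alpha)$ equals
\[
I(F)+\frac{b_0-b_2+(\frac12-\alpha)b_1}n+o(n^{-1}).
\]
In particular, for large $n$ the medians increase strictly in the order H, HF, WG.
\end{corollary}

\begin{remark}
Under (C1),
\[
\sigma^2=\int_0^1\!\!\int_0^1(\min\{u,v\}-uv)(g\circ Q)'(u)(g\circ Q)'(v)\,du\,dv.
\]
By \eqref{e:g}, this is the variance denoted by $\sigma_Z^2$ or $\sigma_D^2$ in \cite{JP}.
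For $qZI$ we always have $b_0<0$. So for the empirical and the Hazen estimators $\sqrt n\Delta_n$ has a finite positive limit, for every $F$ satisfying (C1).
\end{remark}

Normal confidence intervals for a version of $qDI$ computed on a fixed grid were given in \cite{PS}.
First-order limit theory under weak assumptions is available for the quantile process in $L^1$ (Beare and Kaji \cite{BK}) and for integrals of quantile--quantile transforms (Chhor et al.\ \cite{CDLM}).
The closest second-order results known to us concern trimmed means.
For them, Stigler \cite{St} showed that jumps of $Q$ at the two trimming levels destroy asymptotic normality, and Gribkova and Helmers \cite{GH} obtained an Edgeworth expansion when the density is positive and Lipschitz near the corresponding quantiles.
In our problem a whole curve of pairs of levels plays this role, and it reaches into the tails.

General Berry--Esseen bounds for nonlinear statistics are due to van Zwet \cite{vZ} and Chen and Shao \cite{CS}, and general expansions to Bentkus, G\"otze and van Zwet \cite{BGZ}.
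The use of differences, and of blocks whose size depends on the frequency, is taken from this literature, in particular from \cite{vZ,BGZ}.
Two-sided bounds that hold up to a term of order $n^{-1/2}$ follow the pattern of Hall's results \cite{Ha} for sums of independent variables.

\section{Examples of slow convergence}\label{sec:ex}

The first result shows that (C2) cannot be dropped from Theorem \ref{th:edge}, however smooth the density is.

\begin{theorem}\label{th:slow}
For every sequence of positive numbers $a_n\to0$ there is a cdf satisfying {\rm(C1)}, with a positive and infinitely differentiable density on $(0,\infty)$, such that for $qDI$ we have $\Delta_n\to0$ but $\Delta_n\ge a_n$ for all large $n$.
\end{theorem}

\begin{proof}
Let $\Psi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
Let $u_k=4^{-k}$, and let $0<y_k\le u_k/2$ be numbers to be chosen. Define
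\[
Q(u)=\frac u{1-u}\exp\Bigl\{-\sum_{k\ge1}2^{-k}\Psi\Bigl(\frac{u_k-u}{y_k}\Bigr)\Bigr\},\qquad Q(1-u)=\frac1{Q(u)},\qquad0<u\le\tfrac12.
\]
The sum is locally finite and vanishes for $u\ge1/4$.
So $Q$ is a smooth bijection of $(0,1)$ onto $(0,\infty)$ with $Q'>0$.
As in the proof of Theorem \ref{th:edge}, (C1) alone gives $\sigma>0$ and $\rho_n^-=O(n^{-1/2})$. Remark \ref{r:clt} gives $\Delta_n\to0$.

On $A_k=[u_k-y_k,u_k]$ we have $Q\ge u_k/(2e)$, and $\log Q$ increases by at least $2^{-k}$. Hence $Q$ increases there by at least $8^{-k-1}$.
Because $Q(1-u)=1/Q(u)$, the subset $\{F(s)\in A_k,\ 1-F(t)\in A_k\}$ of $\Theta$ has $m$-measure at least $8^{-2k-2}$.
On this set $w_\theta\ge2^{-k}$ and $\eta_\theta\le2^ky_k$. Therefore
\[
\kappa^+(\varepsilon)\ge\pi_k:=2^{-k}8^{-2k-2}\qquad\text{for }\varepsilon\ge2^ky_k.
\]
Choose integers $N_1<N_2<\dots$ such that $\sqrt{a_n}+n^{-1/4}\le\pi_k$ for $n\ge N_k$, and then choose $y_k\le2^{-k}N_{k+1}^{-1/2}$.
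For $N_k\le n<N_{k+1}$ we get $\kappa^+(n^{-1/2})\ge\sqrt{a_n}+n^{-1/4}$.
By Theorem \ref{th:main}(ii),
\[
\Delta_n\ge c_F(\sqrt{a_n}+n^{-1/4})-C_Fn^{-1/2},
\]
which exceeds $a_n$ for large $n$.
\end{proof}

The second result shows that every exponent $\gamma<1$ in Corollary \ref{c:iff}(i) occurs.

\begin{theorem}
Let $j>1$. Suppose that the density $f$ is continuous on $(0,\infty)$ and positive except at the two quartiles $x_0=Q(1/4)$ and $x_0=Q(3/4)$, near each of which $f(x)\asymp|x-x_0|^j$.
Then $\Delta_n\asymp n^{-1/(j+1)}$ for $qZI$.
\end{theorem}

\begin{proof}
The function $Q$ is locally absolutely continuous, so \eqref{e:g} holds almost everywhere and $\sigma>0$.
Put $\gamma=2/(j+1)<1$. Near $u_0=1/4$ and $u_0=3/4$ we have $Q'(u)\asymp|u-u_0|^{\gamma/2-1}$.
In the coordinates $(u,v)$, a small neighbourhood of $(1/4,3/4)$ contributes to the integral in \eqref{e:crit} an amount comparable to
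\[
\iint_{|y|,|z|\le a,\ |y-z|\le\varepsilon}|yz|^{\gamma/2-1}\,dy\,dz\asymp\varepsilon^\gamma+\varepsilon\int_\varepsilon^ay^{\gamma-2}\,dy\asymp\varepsilon^\gamma.
\]
On the rest of the strip $|v-u-\frac12|\le\varepsilon$, the function $\beta(v)$ is bounded where $u<1/4$, and $Q'(u)$ is bounded where $u>1/4$. This part contributes $O(\varepsilon)$.
Hence $\kappa^-(\varepsilon)\asymp\varepsilon^\gamma$, and Theorem \ref{th:main} gives $\Delta_n\asymp n^{-\gamma/2}$.
\end{proof}

\section{Concluding remarks and open questions}\label{sec:end}

The accuracy of the normal approximation is governed by the weight of those pairs of incomes whose ranks are nearly matched by the index.
For $qZI$, an extreme rank is matched with a rank near the median, so under (C1) irregular tails do no harm.
For $qDI$, the two tails are matched with each other, which explains Theorem \ref{th:slow}.

Our criteria leave one case undecided.
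For $qDI$ the two parts of the remainder have opposite signs. If both $\kappa^+$ and $\kappa^-$ fail to be $O(\varepsilon^\gamma)$, Corollary \ref{c:iff} does not settle whether $\Delta_n=O(n^{-\gamma/2})$, since their contributions to $H_n$ might cancel.
We have also not treated Studentised statistics, the bootstrap, or rates for the curves $qZ$ and $qD$ as random functions.

\begin{thebibliography}{99}

\bibitem{BK} {\sc Beare, B.~K., and Kaji, T.} A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. arXiv:2502.01254 (2025).

\bibitem{BGZ} {\sc Bentkus, V., G\"otze, F., and van Zwet, W.~R.} An Edgeworth expansion for symmetric statistics. {\em Ann. Statist. 25} (1997), 851--896.

\bibitem{CS} {\sc Chen, L.~H.~Y., and Shao, Q.-M.} Normal approximation for nonlinear statistics using a concentration inequality approach. {\em Bernoulli 13} (2007), 581--599.

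\bibitem{CDLM} {\sc Chhor, J., D'Haultf{\oe}uille, X., L'Hour, J., and Mugnier, M.} Asymptotic properties of empirical quantile-based estimators. arXiv:2607.00219 (2026).

\bibitem{ES} {\sc Efron, B., and Stein, C.} The jackknife estimate of variance. {\em Ann. Statist. 9} (1981), 586--596.

\bibitem{Fe} {\sc Feller, W.} {\em An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, New York, 1971.

\bibitem{GH} {\sc Gribkova, N., and Helmers, R.} The empirical Edgeworth expansion for a Studentized trimmed mean. {\em Math. Methods Statist. 15} (2006), 61--87; arXiv:1106.2219.

\bibitem{Ha} {\sc Hall, P.} {\em Rates of Convergence in the Central Limit Theorem}. Pitman, Boston, 1982.

\bibitem{HF} {\sc Hyndman, R.~J., and Fan, Y.} Sample quantiles in statistical packages. {\em Amer. Statist. 50} (1996), 361--365.

\bibitem{JP} {\sc Jokiel-Rokita, A., and Pi\k{a}tek, S.} Nonparametric estimators of inequality curves and inequality measures. arXiv:2310.16200 (2023).

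\bibitem{JP2} {\sc Jokiel-Rokita, A., and Pi\k{a}tek, S.} Estimation of quantile inequality curves and measures based on grouped data. arXiv:2608.00766 (2026).

\bibitem{JPT} {\sc Jokiel-Rokita, A., Pi\k{a}tek, S., and Topolnicki, R.} Estimation of conditional inequality curves and measures via estimating the conditional quantile function. arXiv:2412.20228 (2024).

\bibitem{Ma} {\sc Massart, P.} The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Ann. Probab. 18} (1990), 1269--1283.

\bibitem{Pe} {\sc Petrov, V.~V.} {\em Sums of Independent Random Variables}. Springer, Berlin, 1975.

\bibitem{PS} {\sc Prendergast, L.~A., and Staudte, R.~G.} A simple and effective inequality measure. {\em Amer. Statist. 72} (2018), 328--343.

\bibitem{St} {\sc Stigler, S.~M.} The asymptotic distribution of the trimmed mean. {\em Ann. Statist. 1} (1973), 472--477.

\bibitem{vZ} {\sc van Zwet, W.~R.} A Berry--Esseen bound for symmetric statistics. {\em Z. Wahrsch. Verw. Gebiete 66} (1984), 425--440.

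\end{thebibliography}

\end{document}
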